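# Working-Memory Capacity with Learned, Stochastic, and Associative Transmitter Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term plasticity (STP) is a candidate substrate for working memory, and its recently discovered associative form makes release probability depend on pre–post coincidence. Whether this dependence is needed has been unclear. Terminals on one axon differ in their kinetics, so even classical STP gives $N$ neurons $N^2$ distinct analog variables. We bound the information these variables can hold in Poisson spiking networks with arbitrary recurrent connectivity, assuming that weights, gains, and rates are polynomially bounded in $N$. If the synapses are non-associative cascades of Markov kinetic schemes of bounded size, the capacity is at most $N\,\mathrm{polylog}\,N$ bits, however their parameters are chosen. This covers facilitation, depression, and random release from two-state sites, even under feedback. For Tsodyks–Markram depression and a sufficiently large polynomial bound, we obtain exact orders: $N\log N$ when only weights are tuned, $N\log^3N$ when release probabilities are also tuned, and $N^2\log N$ when release probabilities change associatively during the trial. The restriction on random sites is sharp, since with three states and feedback, purely presynaptic rules store order $N^2$ bits. Finally, we consider novel cue–stimulus pairs and sigmoidal neurons at nonvanishing activity. The non-associative networks gain asymptotically no Fisher information per spike beyond polylogarithmically many pairs, whereas associative STP approaches the maximum for a number of pairs proportional to $N$.

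## I. Introduction

Animals can use new information immediately, before long-term plasticity has been expressed. STP offers one explanation: spikes leave traces in synaptic facilitation and depression, and later spikes read those traces out [1–3]. Classical STP is non-associative, because the state of a terminal depends only on the spikes of its own axon.

Ucar et al. [4] found a mechanism by which postsynaptic spine enlargement rapidly enhances release, making STP associative. Shimizu and Toyoizumi [5] asked what such plasticity is for. They derived rules for weights and release probabilities that increase Fisher information, and their ring-network simulations showed that learning both outperforms learning weights alone. This leaves a basic question open. Is there a task that associative STP can perform and that no choice of classical synapses can?

It is often argued that non-associative STP cannot bind novel associations [6]. If all terminals of an axon are identical, counting supports this view, since the network has only $O(N)$ state variables. Real terminals, however, have different release probabilities and time constants [7]. Their states are $N^2$ different functions of the spike history. Random release adds another $N^2$ variables, which the network can observe and act upon. Bounds in terms of state dimension [8, 9] therefore allow quadratic memory, and capacity estimates for particular architectures [10] do not exclude it.

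We show that heterogeneity and standard quantal release together yield only polylogarithmically many bits per neuron. The result holds for every kinetic cascade of bounded size, under polynomial resource bounds, with no weak-coupling or large-network approximation. For the depression model of Ref. [5], matching upper and lower bounds separate the contributions of weights, learned release probabilities, and ongoing associative plasticity. We also identify a way around the limit that uses three-state random sites, and we derive a separation in Fisher information.

Several ingredients have precedents. Ran-Milo et al. [11] proved that linear systems with real decay modes need exponential resources to implement long delays. Gao, Li, and Wellner [12] found the cubic-logarithmic entropy of Laplace transforms, which underlies our exponent 3. Our key lemma adapts random-restriction arguments for branching programs [13–15] to Markov chains with arbitrarily small transition probabilities. Lahiri and Ganguli [16] bounded the memory curves of general Markov synapses under long-term plasticity. Quadratic storage by Hebbian synapses is classical [17]. The new results are the limits for heterogeneous and stochastic synapses in spiking networks, and their sharpness.

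## II. Model

### A. Neuron Model

As in Ref. [5], neuron $i$ fires with conditional intensity $g(u_i(t))$, where

$$
u_i(t)=h_i(t)+v_i(t),\qquad v_i(t)=\sum_{j=1}^N\sum_{t_j^f<t}e^{-(t-t_j^f)/\tau_m}\,w_{ij}(t_j^f). \tag{1}
$$

Here $h_i$ is the external input and $w_{ij}$ is the synaptic efficacy. Time is measured so that a trial occupies $[0,2]$.

A single number $S\ge N$ bounds the resources. We assume that $0\le g\le S$, that $g$ is $S$-Lipschitz, and that $|w_{ij}|\le S$. The connectivity, the inputs, and $\tau_m>0$ are otherwise arbitrary. Our constructions use the sigmoid $g(u)=g_M\,\sigma(\beta(u-u_c))$, with $\sigma(x)=1/(1+e^{-x})$.

### B. Synapses with Short-Term Dynamics

**Depression.** The Tsodyks–Markram model [18] used in Ref. [5] is

$$
w_{ij}=w^0_{ij}U_{ij}d_{ij},\qquad \dot d_{ij}=\frac{1-d_{ij}}{\tau_d},\qquad d_{ij}\to(1-U_{ij})d_{ij}\ \text{ at each spike of } j. \tag{2}
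$$

We take $d_{ij}(0)=1$, $U_{ij}\in[0,1]$, $|w^0_{ij}|\le S$, and a common $\tau_d\ge 1/S$. Efficacies are evaluated just before the spike.

**Kinetic cascades.** A *cascade of size $q$* has at most $q$ stages, each with at most $q$ states. The occupancy of stage $s$ is a probability row vector $\pi^s$. It obeys

$$
\dot\pi^s=\pi^s\sum_x\pi^{s-1}_xQ^s_x,\qquad \pi^s\to\pi^s\sum_x\pi^{s-1}_x(t^-)A^s_x\ \text{ at each driving spike}, \tag{3}
$$

where $\pi^0$ is constant. The $A^s_x$ are stochastic matrices, and the $Q^s_x$ are Markov generators with transition rates at most $S$. Rates may be arbitrarily slow or zero.

Depression is a single two-state stage. Tsodyks–Markram facilitation adds a preceding sensor that switches on with probability $U$ at a spike and off at rate $1/\tau_f$. The release probability is then $1$ in the on state and $U$ in the off state. Linear multi-pool schemes and sensor-dependent recovery also have the form (3).

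A network is *non-associative of size $q$* if each synapse has one such cascade driven by its presynaptic neuron and, optionally, a separate one driven by its postsynaptic neuron. The efficacy may be any $S$-Lipschitz function of their occupancies. Every synapse may have its own parameters and initial occupancies.

**Random release.** The last presynaptic stage may be replaced by up to $S$ *two-state release sites* [19]. A full site empties with probability $r(t)$ at a spike, and an empty site refills at rate $\lambda(t)$. Both quantities are set by the preceding stage, as in Eq. (3). Sites have independent initial states and use independent randomness. The efficacy may then depend arbitrarily on which sites release. We include these networks in the non-associative class.

**Associative STP.** Let $e_j$ be a trace that starts at $0$, is reset to $1$ at each spike of $j$, and decays with time constant $\tau_m$. We supplement Eq. (2) with the coincidence rule

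$$
U_{ij}\to U_{ij}+\gamma e_j(1-U_{ij})\quad\text{at each spike of } i, \tag{4}
$$

where $\gamma\in[0,1]$. We neglect the slow return of $U_{ij}$ to baseline during a trial. The variables $(e_j,U_{ij},d_{ij})$ form three two-state stages, now driven by both neurons within the same cascade.

### C. Memory Capacity

The network is fixed first, and its parameters may result from any amount of earlier learning. A message $M$ is then drawn uniformly from $\{0,1\}^B$.

During the *write window* $[0,1]$, the input may depend on $M$ and on all past spikes and releases. During the *read window* $(1,2]$, it may depend only on time and on earlier spikes in that window. A decoder estimates $M$ from the read-window spikes. The *capacity* is the largest $B$ for which some protocol and decoder succeed with probability at least $1/2$.

This definition allows persistent activity, rehearsal, and any other use of the recurrent dynamics.

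## III. Results

We first bound the capacity of all non-associative networks. We then determine exact orders for depressing synapses and locate the boundary of the result for random release. Finally, we study the encoding of novel stimuli. Complete proofs are in the appendices.

### A. A general limit for non-associative synapses

**Theorem 1.** *For each $q$ there is a constant $C_q$ such that, for all $S\ge N\ge2$, every non-associative network of size $q$ has capacity at most*

$$
C_q\,N(\log S)^{\kappa},\qquad \kappa=3q^4(q^2+2)+1 .
$$

*This holds with or without two-state release sites.*

When $S$ is polynomial in $N$, the information per synapse in a densely connected network therefore tends to zero.

The proof regards the state of a synapse as a function of its parameters, with the spike train held fixed. This function is a long product of stochastic matrices, so it might oscillate rapidly enough to give each terminal its own bit. The following lemma rules that out.

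Call a complex matrix $\tilde P$ a *$\delta$-perturbation* of a stochastic matrix $P$ if its rows sum to one and $|\tilde P-P|\le\delta P$ entrywise.

**Lemma 1.** *For each $q$ there is a constant $K_q$ with the following property. Let $0<\epsilon\le1/2$ and $0<\eta\le1/(2q)$. Let $\tilde P_1,\dots,\tilde P_n$ be $\delta$-perturbations of $q\times q$ stochastic matrices $P_1,\dots,P_n$, where*

$$
\delta\le\epsilon\,[K_q\log(n/\eta)]^{-(q-1)}.
$$

*Then, entrywise,*

$$
|\tilde P_1\cdots\tilde P_n-P_1\cdots P_n|\le\epsilon\,P_1\cdots P_n+\eta .
$$

A direct estimate would require $\delta$ of order $1/n$. The logarithmic tolerance allows us to approximate the state by low-degree polynomials on only polylogarithmically many regions of parameter space. All terminals of an axon are then described by polylogarithmically many numbers, up to errors that spiking noise conceals.

### B. Exact orders for depressing synapses

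**Theorem 2.** *Fix $c\ge25$ and let $S=N^c$. As $N\to\infty$, the largest capacity of a network with the synapses (2) is*

- *(a) $\Theta(N\log N)$ if $U_{ij}$ is constant in time and depends only on $j$;*
- *(b) $\Theta(N\log^3N)$ if $U_{ij}$ is constant in time and otherwise arbitrary;*
- *(c) $\Theta(N^2\log N)$ if $U_{ij}$ follows Eq. (4).*

*The weights are freely chosen within the resource bound in all three cases. The upper bounds in (a) and (b) also hold with two-state release sites.*

Case (a) contains the weight-only condition of Ref. [5]. Case (b) contains networks whose release probabilities have been learned and are then held fixed. Tuning release probabilities thus gives an unbounded improvement over any tuning of weights.

The exponent 3 has a simple origin. If the presynaptic spikes have ages $t_1<\dots<t_L$, solving Eq. (2) gives

$$
d(U)=\sum_{k=0}^Lp_k(1-U)^k,\qquad p_k=e^{-t_k/\tau_d}-e^{-t_{k+1}/\tau_d}, \tag{5}
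$$

with $t_0=0$ and $t_{L+1}=\infty$. Spike timing selects a probability distribution $(p_k)$, and each terminal evaluates its generating function at one point. There are order $\log N$ useful octaves of $U$. Each octave supports order $\log N$ independently adjustable values, and each value carries order $\log N$ bits.

### C. Random release and feedback

Random sites on the same axon soon occupy different states. A feedback protocol can watch their releases and choose its next spike accordingly, so the mean dynamics alone do not control what it can store. Theorem 1 shows that such feedback achieves little with two-state sites. A third state changes the answer.

**Theorem 3.** *Let $S\ge N^{25}$ and let $N$ be large. There is a network with capacity at least $\lfloor N/2\rfloor^2$ whose synapses are identical three-state random sites, driven only by presynaptic spikes. Its write protocol uses feedback.*

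In this construction a release briefly primes a site, and a second spike locks a primed site. The protocol waits until the desired postsynaptic neuron responds and then fires the axon again. Noise selects the synapse, and the feedback loop detects the pre–post coincidence. Related uses of randomness appear in reinforcement of stochastic release [20] and in the control of random populations [21].

### D. Case Study: Fisher Information for Novel Stimuli

#### 1. Settings

Take a sigmoidal network with $\beta\le S$, and designate $n=\lfloor(N-1)/3\rfloor$ target neurons. Draw $n_p$ independent pairs $(\xi^k,\zeta^k)$. Each cue $\xi^k$ is uniform in $\{\pm1\}^n$. Independently, each pattern $\zeta^k\in\{0,1\}^n$ has independent entries with mean $f\in(0,1)$. The write protocol may depend arbitrarily on all pairs.

For the test, an index $k_*$ is drawn uniformly. The read protocol may depend on $k_*$ and on the cues, but not on the patterns. During a fixed interval $I$ of the read window, target $i$ receives an additional weak stimulus $\theta\zeta_i^{k_*}$. The mean Fisher information about $\theta$ at $\theta=0$ [5, 22] and the mean target spike count are

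$$
J=\mathbb E\sum_{i=1}^n\zeta_i^{k_*}\int_I\frac{g'(u_i)^2}{g(u_i)}\,dt,\qquad R=\mathbb E\sum_{i=1}^n\int_Ig(u_i)\,dt . \tag{6}
$$

With random release, $J$ refers to an observer who also sees the releases. Let $\varrho=R/(ng_M|I|)$ denote the activity level.

Always $J/R\le\beta^2$. An unconnected network at low rates approaches $J/R=f\beta^2$. To do better, the network must use the cue to direct its spikes toward the informative neurons.

#### 2. Separation in information per spike

**Theorem 4.**

*(a) Every non-associative network of size $q$ satisfies*

$$
\frac JR\le\beta^2\left[f+\frac{C_q}{\varrho}\left(\sqrt{\frac{(\log S)^\kappa}{n_p}}+\frac1S\right)\right].
$$

*(b) For every $f\in(0,1)$ and $\epsilon>0$, there are $\alpha_0,\varrho_0>0$ such that the following holds for large $N$, $S=N^{25}$, and $n_p\le\alpha_0N$. A network obeying Eqs. (2) and (4), exposed once to each pair, achieves $J/R\ge(1-\epsilon)\beta^2$ with $\varrho\ge\varrho_0$.*

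At a fixed activity level, non-associative networks thus fall back to the unconnected value once $n_p\gg(\log S)^\kappa$. Associative STP retains a gain of nearly $1/f$ for extensively many pairs.

## IV. Discussion

We have bounded the working memory of spiking networks with heterogeneous short-term dynamics. Under polynomial resource bounds, the $N^2$ variables of classical STP hold only $N\,\mathrm{polylog}\,N$ retrievable bits. Long time constants do not remove this limit, since Theorem 1 allows arbitrarily slow kinetics. Nor does it help to combine separate presynaptic and postsynaptic traces at readout. Within the cascade models with two-state sites, quadratic memory requires the two spike trains to interact when the synaptic state is updated.

The results give two answers to the question raised by Shimizu and Toyoizumi. As a learned parameter, release probability raises the order of the capacity in a way that weights cannot. As a variable that changes with coincidence, it gives each synapse its own memory. The first effect distinguishes release probability from weight. The second would also be available to a sufficiently fast Hebbian change of postsynaptic strength.

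The theory has limitations. The exponent in Theorem 1 is large and has not been optimized, so that theorem describes scaling and does not give useful numbers for a particular circuit. The lower bounds use precise closed-loop inputs and large polynomial resources. We do not show that gradient learning finds these constructions, and Eq. (4) is a simple coincidence rule that differs from the gradient rule of Ref. [5]. Our class also excludes nonlinear feedback within a synapse and synapse-specific transmission delays. Theorem 3 shows that some restriction on random multistate synapses is unavoidable.

In summary, within these models, diversity of release probabilities adds logarithmic factors to the memory of a network, while associative modulation of release adds a factor of nearly $N$.

## Appendix A: Products of perturbed stochastic matrices

This appendix proves Lemma 1. Throughout the appendices, the norm of a row vector is its absolute sum, and the norm of a matrix is its largest row norm.

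We will use the following fact. If $k$ factors in a product of stochastic matrices are $\delta$-perturbed, the product is a $((1+\delta)^k-1)$-perturbation.

We argue by induction on $q$. For $q=1$ every matrix equals $1$. Let $q\ge2$.

### 1. Splitting one step

We claim that each pair $(P,\tilde P)$ can be written as

$$
P=(1-2\alpha)P^\circ+\alpha K+\alpha F,\qquad \tilde P=(1-2\alpha)P^\circ+\alpha K+\alpha\tilde F, \tag{A1}
$$

where $0\le\alpha<1/2$, the matrices $P^\circ,K,F$ are stochastic, $K$ has a zero column, and $\tilde F$ is a $\delta'$-perturbation of $F$ with $\delta'=2q^3\delta$.

Choose a largest entry $(x,\psi(x))$ in each row of $P$ and call it *main*. Every main entry is at least $1/q$. Let $\chi=P(x_0,y_0)$ be the largest non-main entry. If $\chi=0$, then $\tilde P=P$, and we take $\alpha=0$.

Otherwise put $\alpha=\chi/(2q)$. Consider $\psi$ and the map obtained from it by sending $x_0$ to $y_0$. At least one of them is not onto, and we let $K$ be its matrix.

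Put $F(x,y)=P(x,y)/(q\chi)$ at non-main entries. Complete each row to sum one, so that the main entries of $F$ are at least $1/q$. Then $P\ge2\alpha K$ and $P\ge2\alpha F$, so Eq. (A1) defines a stochastic matrix $P^\circ$.

Finally, set $\tilde F=F+(\tilde P-P)/\alpha$. At non-main entries, $|\tilde F-F|\le2q^2\delta F$. The rows of $\tilde P-P$ sum to zero, so at main entries

$$
|\tilde F-F|\le q\chi\delta/\alpha=2q^2\delta\le2q^3\delta F .
$$

This proves the claim.

### 2. Reducing the number of states

Independently label each step $\circ$, $K$, or $F$, with the probabilities in Eq. (A1). The two products in the lemma are the expectations of the corresponding labeled products.

Cut the labeled product into blocks after each $K$. Call a block *good* if it has fewer than

$$
m=\lceil\log_{4/3}(128n/\eta)\rceil
$$

labels $F$, and *bad* otherwise. Put $\eta'=\eta/(4q)$. If $K_q$ is large enough, then $\delta'\le1/2$ and

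$$
(1+\delta')^m-1\le\frac\epsilon8\min\left\{1,\,[K_{q-1}\log(n/\eta')]^{-(q-2)}\right\}. \tag{A2}
$$

Consider consecutive good blocks $G_0,\dots,G_b$, with product $G$ and perturbed product $\tilde G$. For $l<b$, the matrices $G_l$ and $\tilde G_l$ share a zero column. Delete that column and the matching row of the next block. This changes neither the products nor the remaining row sums.

The interior blocks now have size $(q-1)\times(q-1)$. Apply the induction hypothesis to them with tolerances $(\epsilon/8,\eta')$, and apply Eq. (A2) to the end blocks. We obtain

$$
|\tilde G-G|\le[(1+\epsilon/8)^3-1]G+(1+\epsilon/8)^2q\eta'\le\epsilon G+\eta/2 . \tag{A3}
$$

The same bound holds when there are no interior blocks. In particular, $\|\tilde G\|\le2$.

### 3. Averaging over labels

Suppose there are $b\ge1$ bad blocks, with $k_1,\dots,k_b$ labels $F$. They separate at most $b+1$ runs of good blocks. Both labeled products therefore have norm at most $2^{b+1}\prod_l(3/2)^{k_l}$.

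A block starting at a specified position has $k$ labels $F$ only if its first $k$ labels other than $\circ$ are all $F$. Given the earlier labels, this has probability at most $2^{-k}$. Put

$$
y=n\sum_{k\ge m}(3/4)^k\le\eta/32 .
$$

Summing over starting positions and counts, configurations with a bad block contribute at most

$$
2\sum_{b\ge1}2^{b+1}y^b\le16y\le\eta/2
$$

to the expected norm of the difference. Averaging Eq. (A3) over the remaining configurations completes the proof. ∎

## Appendix B: The states driven by one neuron

We may assume that $S$ exceeds any constant depending on $q$, since increasing $S$ enlarges the class of networks. The symbol $C$ denotes constants independent of $N$ and $S$.

For a cascade ending in release sites, let $d(t)$ be the deterministic full-state occupancy given by Eq. (3) along the spike train. Also define

$$
\ell(t)=\sum_{t^f\le t}\log(1-r(t^f))-\int_0^t\lambda(t')\,dt' . \tag{B1}
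$$

**Proposition 1.** *Fix $q$ and $c_0>0$. Consider finitely many cascades of size $q$, driven by a common train $X$ with at most $10S$ spikes in $[0,1]$. Assume that all release sites have $r\le1-S^{-10}$. Let $\Phi(X)$ list all occupancies at time $1$, including $d(1)$, and all values $\ell(1)$. There is a linear subspace of dimension $O((\log S)^{\kappa-1})$ that contains every $\Phi(X)$ up to an error $S^{-c_0}$ in each coordinate.*

### 1. Stability and discretization

Stochastic matrices have norm one. Changing the factors of a stochastic product therefore changes it by at most the sum of the individual changes. The same holds for Markov flows, with an integral of the generator differences.

Suppose two cascades receive the same $O(S)$ spikes, and their parameters and initial occupancies differ by at most $\epsilon$. Their largest difference $\mathrm{err}_s$ at stage $s$ satisfies

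$$
\mathrm{err}_s\le CS(\epsilon+\mathrm{err}_{s-1}),\qquad\text{hence}\qquad \mathrm{err}_s\le S^C\epsilon . \tag{B2}
$$

Here $C$ depends only on $q$. The estimate also applies to cascades driven by two trains.

Write $Q^s_x=qS(Y^s_x-\mathrm{Id})$ with $Y^s_x$ stochastic. Partition $[0,1]$ at the spikes and into intervals of length at most $\Delta\le1/(qS)$. On an interval of length $\Delta'$, replace the flow by the Euler step

$$
(1-qS\Delta')\,\mathrm{Id}+qS\Delta'\sum_x\pi_x^{s-1}Y^s_x ,
$$

using the discretized $\pi^{s-1}$ at the left endpoint. Between spikes, occupancies are $CS$-Lipschitz in time. The discretization errors thus satisfy $\mathrm{err}_s\le CS^2\Delta+CS\,\mathrm{err}_{s-1}$.

Pad the cascade to $q$ stages of $q$ states. Its parameter $\vartheta$ is a list of probability vectors, namely the initial occupancies and the rows of all $Y^s_x$ and $A^s_x$. It has $p\le3q^4$ entries. Mix each vector with the uniform vector so that every entry is at least $\eta$.

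Together, these changes alter each coordinate of $\Phi$ by at most $S^C(\Delta+\eta)$ when $\Delta$ and $\eta$ are small. For $\ell$, this uses $1-r\ge S^{-10}$. Choose $\Delta=\eta=S^{-C'}$ so that the error is at most $S^{-c_0}/2$. There are then $S^{O(1)}$ steps.

### 2. Complex perturbations

For a large constant $K$, put

$$
\delta=\tfrac12(K\log S)^{-q^2},\qquad \delta_s=\delta\,(K\log S)^{qs}.
$$

We may assume $\delta\ge1/S$. Replace every vector in $\vartheta$ by a $\delta$-perturbation. We show by induction on $s$ that, at every step,

$$
|\tilde\pi^s-\pi^s|\le\delta_s(\pi^s+\eta). \tag{B3}
$$

This is trivial for $s=0$. Assume it for $s-1$, and omit stage indices on $\pi^{s-1}$ and $Y^s$. Every entry of $\sum_x\pi_xY_x$ is at least $\eta$, so

$$
\Big|\sum_x\tilde\pi_x\tilde Y_x-\sum_x\pi_xY_x\Big|\le2\delta_{s-1}\Big(\sum_x\pi_xY_x+q\eta\Big)+\delta\sum_x\pi_xY_x\le5q\delta_{s-1}\sum_x\pi_xY_x .
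$$

The same holds for the spike matrices, and all row sums remain one. Each step of stage $s$ is thus a $5q\delta_{s-1}$-perturbation.

Treat the initial occupancy as a first matrix with identical rows. For large $K$, Lemma 1 applies with tolerances $(\delta_s,\eta/S)$ and gives Eq. (B3).

In particular, the perturbed occupancies are bounded, and every step is at most a $1/2$-perturbation. The quantity $1-r$ is an entry of a step matrix and lies in $[\eta,1]$. Its logarithm therefore stays holomorphic and bounded by $C\log S$. Hence all discretized coordinates of $\Phi$ are holomorphic and bounded by $S^C$ under these perturbations.

### 3. Polynomial approximation

We finish with the classical method for covering analytic functions [23]. Group the parameters into cells according to the integers $\lfloor4\delta^{-1}\log\vartheta_a\rfloor$, $a=1,\dots,p$. There are $O((\delta^{-1}\log S)^p)$ cells. Choose a point $\vartheta^0$ in each nonempty cell.

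For $\vartheta$ in that cell and $|z|\le2$, the point $\vartheta^0+z(\vartheta-\vartheta^0)$ is a $\delta$-perturbation of $\vartheta^0$. By Cauchy's estimate, the degree-$k$ Taylor polynomial about $\vartheta^0$ has error at most $S^C2^{-k}$ at $\vartheta$. Thus $k=O(\log S)$ suffices.

The functions that are polynomials of this degree on each cell form a linear space independent of $X$. Its dimension is $O((\log S)^{(q^2+2)p})$. Evaluating this space at the given parameters, for each of the at most $q^2+1$ types of coordinate, proves the proposition. ∎

## Appendix C: Upper bounds on capacity

The state of a network at time $1$ consists of its deterministic occupancies, its site states, and the potentials $v_i$. We write $|\mu|$ for the total mass of a measure $\mu$.

**Proposition 2.** *Every non-associative network of size $q$ admits a measure $\mu$ on a finite set of states, with $\log|\mu|=O(N(\log S)^\kappa)$, and the following property. For every write protocol there is a random state $\hat\Sigma$ such that*

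$$
\mathbb P(\hat\Sigma=\omega)\le\mu(\omega)\quad\text{for all }\omega .
$$

*For every read protocol, the true network and the network restarted from $\hat\Sigma$ can be coupled so that, with probability at least $1-1/S$, their spikes agree and their potentials differ by at most $S^{-2}$.*

### 1. Classes of spike histories

Generate each neuron's spikes by thinning a Poisson process of rate $S$. Except with probability $Ne^{-6S}$, no neuron has more than $10S$ candidate spikes in the trial.

During the write window, multiply all site release probabilities by $1-S^{-10}$. There are at most $10S^4$ release decisions outside the exceptional event, so this changes the outcome with probability at most $10S^{-6}+Ne^{-6S}$. We construct $\hat\Sigma$ from the modified process.

Let $\epsilon=S^{-c_0}$, where $c_0\ge4$ will be chosen below. The coordinates of $\Phi$ are bounded by $S^C$. If they lie within $\epsilon/4$ of a $D$-dimensional subspace, a volume estimate divides the spike trains into at most $(S^C/\epsilon)^D$ classes on which each coordinate varies by at most $\epsilon$.

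Apply Proposition 1 to all cascades driven by each neuron. The network histories with at most $10S$ spikes per neuron then fall into $\exp[O(N(\log S)^\kappa)]$ classes.

### 2. Release sites under feedback

Index the sites by $\nu$, and let $x_\nu(t)\in\{0,1\}$ indicate whether site $\nu$ is full. Define

$$
m_\nu(t)=e^{-\ell_\nu(t)}\,[x_\nu(t)-d_\nu(t)] .
$$

Between spikes, $x_\nu-d_\nu$ has drift $-\lambda_\nu(x_\nu-d_\nu)$. Given a spike, its conditional mean is multiplied by $1-r_\nu$. The factor $e^{-\ell_\nu}$ cancels both effects, however the spikes are chosen.

Fix a class of histories. Choose constants $\bar d_\nu\in[0,1]$ and $\bar\ell_\nu$ such that, throughout the class,

$$
|d_\nu(1)-\bar d_\nu|\le\epsilon,\qquad \bar\ell_\nu\le\ell_\nu(1)\le\bar\ell_\nu+\epsilon .
$$

Put $\mu_\nu(1)=\bar d_\nu+2\epsilon$ and $\mu_\nu(0)=1-\bar d_\nu+2\epsilon$. For a configuration $y$ of site states, define

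$$
Z_\nu(t)=\mu_\nu(y_\nu)+(2y_\nu-1)e^{\bar\ell_\nu}m_\nu(t),\qquad Z=\prod_\nu Z_\nu .
$$

Refills occur at distinct times, and releases at a spike are conditionally independent. Thus $Z$ has zero drift between spikes and zero mean jump given a spike. Independence of the initial states gives $\mathbb EZ(0)=\prod_\nu\mu_\nu(y_\nu)$.

Set $Z$ permanently to zero at the first time that some $Z_\nu$ would be negative for either value of $x_\nu$. This condition depends only on the spike trains, so at a spike it is decided before the releases are drawn. Until that time $Z\ge0$. The killed process is therefore a nonnegative supermartingale.

We claim that it is never killed on a history in the class. Start the deterministic equation for $d_\nu$ from $x\in\{0,1\}$ at time $t$, and follow the remaining spikes. The solution ends at

$$
d_\nu(1)+e^{\ell_\nu(1)-\ell_\nu(t)}[x-d_\nu(t)]\in[0,1].
$$

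Replacing $\ell_\nu(1)$ by $\bar\ell_\nu$ moves this number toward $d_\nu(1)$, so it remains in $[0,1]$. Hence $Z_\nu(t)\ge\epsilon$ for both values of $x$. In particular, no killing occurs at time $0$.

If in addition $x(1)=y$, then every $Z_\nu(1)\ge1$. Indeed, for $y_\nu=1$,

$$
Z_\nu(1)\ge d_\nu(1)+\epsilon+e^{-\epsilon}[1-d_\nu(1)]\ge1,
$$

and the case $y_\nu=0$ is symmetric. Markov's inequality now gives, for every protocol,

$$
\mathbb P(\text{history in the class},\ x(1)=y)\le\prod_\nu\mu_\nu(y_\nu). \tag{C1}
$$

There are at most $S^3$ sites. The sum of the right side over $y$ is at most $(1+4\epsilon)^{S^3}\le2$.

### 3. Rounding and decoding

To define $\hat\Sigma$, take the deterministic occupancies from a fixed representative of the class, round each $v_i(1)$ to a multiple of $\epsilon$, and keep the site states. There are at most $S^{CN}$ rounded potential vectors. If the spike bound fails, use a default state.

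Assign each combination of class, rounded potentials, and site states the mass on the right side of Eq. (C1). Assign the default state mass $1$. This gives the required measure $\mu$.

In the read window, use the same candidate times and uniform variables for both networks, for spikes, releases, and refills. Until their first disagreement they receive the same input. While the spike bound holds, Eq. (B2) shows that their occupancies, potentials, and acceptance probabilities differ by at most $S^C\epsilon$. The expected number of decisions is at most $S^C$. These exponents do not depend on $c_0$, so a sufficiently large $c_0$ proves Proposition 2. ∎

The probability of decoding correctly is consequently at most

$$
\frac1S+2^{-B}\sum_M\sum_\omega\mu(\omega)\,\mathbb P(\text{output }M\mid\text{start from }\omega)\le\frac1S+2^{-B}|\mu| .
$$

Success with probability $1/2$ forces $B\le\log_2|\mu|+2$. This proves Theorem 1. ∎

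### 4. Upper bounds in Theorem 2

Only the number of classes needs to be improved. For depression, the spike count of an axon determines all its values $\ell_\nu(1)$ and costs $O(\log S)$ bits.

In case (a), each axon has a single depression variable, which costs $O(\log S)$ bits. In case (c), we round all $O(N^2)$ variables and use the same coupling.

In case (b), Eq. (5) gives $|d(U)|\le1$ on the complex disc $|1-U|\le1$. An interval $[2^{-l-1},2^{-l}]$ with midpoint $U_0$ has half-length $U_0/3$, and the disc $|U-U_0|\le U_0$ lies inside $|1-U|\le1$. The degree-$k$ Taylor polynomial therefore has error at most $3^{-k}$ on the interval. Also, $|d(U)-1|\le10SU$ for $U\in[0,1]$.

Thus $O(\log S)$ intervals and degree $O(\log S)$ suffice. This gives $D=O(\log^2S)$, and hence $O(\log^3S)$ bits per axon. ∎

## Appendix D: Constructions

### 1. Elementary operations

Take $g_M=N^{13}$ and $\beta=N^{10}$, which respect the bound $S\ge N^{25}$. The input can perform three operations.

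- *Silence a neuron* by keeping $u\le u_c-N^{-9}$. Its rate is then at most $N^{13}e^{-N}$.
- *Fire a neuron once* by keeping $u\ge u_c$ until its first spike. The delay exceeds $N^{-12}$ with probability at most $e^{-N/2}$.
- *Compare $v\in[0,2]$ with a threshold $v_*$* by setting $h=u_c-v_*$ for a time $N^{-12}$. Up to the preceding errors, the neuron fires exactly when $v>v_*$, provided $|v-v_*|\ge N^{-9}+2N^{-12}/\tau_m$.

Neurons are silenced unless stated otherwise. We use polynomially many operations, so they all succeed with probability tending to one. In this appendix there are $\lfloor N/2\rfloor$ input neurons and $\lfloor N/2\rfloor$ output neurons, with connections only from inputs to outputs.

### 2. Fixed release probabilities

Set $\tau_d=1$, $\tau_m=N^{-2}$, $L=N^3$, and $m=\lfloor(\log N)^2\rfloor$. For $a=1,\dots,m$, let

$$
x_a=\tanh(a/\log N),\qquad U_a=1-x_a .
$$

Then $U_a\ge2/(N^2+1)$ and $x_a^L\le e^{-N}$. We show that one spike train can adjust all $m$ values $d(U_a)$ independently.

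The Blaschke product

$$
b_a(x)=\prod_{a'\ne a}\frac{x-x_{a'}}{1-x_{a'}x}
$$

is bounded by one on the unit disc and vanishes at every $x_{a'}$ with $a'\ne a$. The subtraction formula for $\tanh$, together with $\int_0^\infty\log\coth t\,dt=\pi^2/8$, gives

$$
|b_a(x_a)|\ge\prod_{k\ge1}\tanh^2(k/\log N)\ge N^{-\pi^2/4}.
$$

Encode data as levels $y_a=l_aN^{-8}$, with $l_a\in\{1,\dots,\lfloor\sqrt N\rfloor\}$. The function

$$
\sum_ay_a\frac{b_a(x)}{b_a(x_a)}=\sum_{k\ge0}\phi_kx^k
$$

takes the value $y_a$ at $x_a$. By Cauchy's estimate, $|\phi_k|\le mN^{-7+\pi^2/4}\le N^{-4}$ for large $N$.

Put $p_k=1/(4L)+\phi_k$ for $0\le k<L$. These numbers lie in $[1/(8L),3/(8L)]$. The equations $1-e^{-t_k}=p_0+\dots+p_{k-1}$ define $L$ spike ages in $(0,1/2)$, separated from each other and from $0$ by at least $1/(8L)$.

Fire the input neuron at the times $1-t_k$. Timing errors change $(p_k)$ by at most $2LN^{-12}$ in norm, and terms of degree at least $L$ are exponentially small. By Eq. (5),

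$$
d(U_a)=\frac1{4L}\sum_{k<L}x_a^k+l_aN^{-8}+O(N^{-9})\qquad\text{at time }1 .
$$

Assign one output neuron to each pair $(a,l)$. This is possible because $m\sqrt N\le\lfloor N/2\rfloor$ for large $N$. It receives a synapse with $U=U_a$ and $w^0=1/U_a$ from every input, so its EPSP amplitude is $d(U_a)$.

To read input $j$, fire it at time $1+j/N$. Earlier EPSPs are exponentially small by then. Recovery has multiplied $1-d$ by a known factor of at least $1/e$, so adjacent levels remain at least $N^{-8}/e$ apart. Let output $(a,l)$ use the threshold midway between levels $l-1$ and $l$. The responses determine every $l_a$.

This stores $\lfloor N/2\rfloor\,m\log_2\lfloor\sqrt N\rfloor=\Omega(N\log^3N)$ bits, proving the lower bound in Theorem 2(b). Using only $a=1$ proves the lower bound in Theorem 2(a). ∎

### 3. Associative release probabilities

Set $\tau_m=\tau_d=N^{-3}$, $\gamma=1/N$, $w^0=1$, and $U_{ij}(0)=0$. Encode data as integers $k_{ij}\in\{1,\dots,N\}$. Give each input $j$ a sequence of $N$ time slots of length $N^{-2}$.

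In its $l$th slot, fire $j$ and then immediately fire each output $i$ with $k_{ij}\ge l$. At those output spikes, $e_j=1-O(N^{-9})$, and the other input traces are exponentially small. Therefore

$$
U_{ij}=1-(1-1/N)^{k_{ij}}+O(N^{-9}).
$$

Adjacent nominal levels differ by at least $1/(eN)$.

For reading, again fire $j$ in $N$ slots. Depression recovers between slots, so the EPSP at $i$ equals $U_{ij}$ up to an exponentially small error. Lower the threshold through the midpoints between successive levels. The first response of $i$ reveals $k_{ij}$, after which we silence $i$ until the next input is read. Its spikes change its other incoming release probabilities by exponentially small amounts.

This stores $\lfloor N/2\rfloor^2\log_2N$ bits and completes the proof of Theorem 2. ∎

### 4. Three-state sites

Each site is *ready*, *primed*, or *locked*, and starts ready. At a presynaptic spike, a ready site releases with probability $N^{-3}$, produces an EPSP of size one, and becomes primed. A site that was already primed becomes locked without releasing. Between spikes, primed sites return to ready at rate $N^6$. Locked sites stay locked and silent.

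Set $\tau_m=N^{-6}$, and give each input $j$ a sequence of $N^4$ slots of length $N^{-5}$. Except with exponentially small probability, no site is primed at the start of any slot.

In each slot, fire $j$ and compare all output potentials with $1/2$. If exactly one output $i$ responds and the message bit $M_{ij}$ is $1$, immediately fire $j$ again. Only site $(i,j)$ can be primed at that moment, so no incorrect site locks.

In each slot, a desired ready site releases alone with probability at least $N^{-3}/2$. It stays primed until the second spike with probability at least $1/2$. Its chance of remaining unlocked after all slots is therefore at most $e^{-N/4}$.

For reading, use the same slots without second spikes. Locked sites never respond. Every ready site responds at least once, except with probability at most $e^{-N}$. A union bound proves Theorem 3. ∎

## Appendix E: Fisher information for novel stimuli

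### 1. Non-associative networks

For the sigmoid, $g'^2/g=\beta^2(1-\sigma)^2g\le\beta^2g$. Let $a_i\in[0,1]$ be the average of $g(u_i)/g_M$ over $I$. Equation (6) gives

$$
\frac{J}{\beta^2R}\le f+\frac1{\varrho n}\,\mathbb E\sum_i(\zeta_i^{k_*}-f)\,a_i . \tag{E1}
$$

Condition on the cues. Let $a_{ik}(\omega)$ be the mean of $a_i$ when the network starts from state $\omega$ and pair $k$ is tested. At $\theta=0$, this function does not depend on the patterns. Define

$$
\Psi(\zeta,\omega)=\sum_{k,i}(\zeta_i^k-f)\,a_{ik}(\omega).
$$

By Proposition 2 and $\beta\le S$, the expectation in Eq. (E1) is at most $\mathbb E\Psi(\zeta,\hat\Sigma)/n_p+2n/S$.

The domination in Proposition 2 holds for every value of $\zeta$. Hoeffding's lemma therefore gives, for $z>0$,

$$
\mathbb Ee^{z\Psi(\zeta,\hat\Sigma)}\le\sum_\omega\mu(\omega)\,\mathbb E_\zeta e^{z\Psi(\zeta,\omega)}\le|\mu|\,e^{z^2nn_p/8}.
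$$

Jensen's inequality and optimization over $z$ yield $\mathbb E\Psi\le\sqrt{nn_p\log|\mu|/2}$. Substituting $\log|\mu|=O(N(\log S)^\kappa)$ proves Theorem 4(a).

### 2. An associative network

Use the operations of Appendix D with $\tau_m=\tau_d=N^{-3}$, $\gamma=N^{-5}$, and $U_{ij}(0)=0$. Besides the targets, take $2n$ cue neurons $(j,\pm)$ and one inhibitory reference neuron. For a constant $H>0$, give each cue-to-target synapse weight $2H/(\beta n\gamma)$ and each reference-to-target synapse weight $-H/(\beta\gamma)$. All other weights are zero.

We may assume $n_p\le N$. Present pair $k$ in its own slot of length $1/N$. First fire the reference and the cue neurons $(j,\xi_j^k)$. Then immediately fire the targets with $\zeta_i^k=1$. At each of these synapses, $U/\gamma$ equals the number of pairings, up to an error

$$
O(\gamma n_p^2+n_pN^{-9})=O(N^{-3}).
$$

At time $3/2$, fire the reference and the cue neurons of pair $k_*$. Let $I$ start at $3/2+N^{-12}$ and have length $N^{-7}$. EPSPs decay by a relative amount $O(N^{-4})$ over this period. Cues $k$ and $k_*$ share $(n+\xi^k\cdot\xi^{k_*})/2$ neurons, so throughout $I$,

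$$
\beta v_i=\frac Hn\sum_k\zeta_i^k\,\xi^k\cdot\xi^{k_*}+O(HN^{-3})=H\zeta_i^{k_*}+\Xi_i+O(HN^{-3}).
$$

Given the patterns and the tested cue, the terms in $\Xi_i$ are independent and have mean zero. Hence $\mathbb E\,\Xi_i^2\le H^2n_p/n$.

Set $h_i=u_c-(H+H_0)/\beta$ on $I$. The functions $\sigma$ and $\sigma(1-\sigma)^2$ are bounded and Lipschitz. Up to errors $O(H\sqrt{n_p/n})+o(1)$, we therefore have

$$
\varrho=f\sigma(-H_0)+(1-f)\sigma(-H_0-H),\qquad \frac{J}{\beta^2ng_M|I|}=f\sigma(-H_0)\,\sigma(H_0)^2 .
$$

Choose $H_0$ and then $H$ large enough that the second expression divided by the first exceeds $1-\epsilon/2$. Taking $\alpha_0$ sufficiently small and $\varrho_0=f\sigma(-H_0)/2$ proves Theorem 4(b). ∎
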